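# Transfer Learning for Nonparametric Classification under General Designs: Minimax Rate and Adaptation at No Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Wei (2021) found the minimax rate for classification under posterior drift when the smoothness is at most one and both designs have densities bounded above and below on a common regular support. Their adaptive classifier loses a logarithmic factor. We allow every Hölder smoothness, an arbitrary target design, and a source design whose likelihood ratio to the target may be unbounded. We determine the minimax excess risk up to constants, apart from one critical case where our bounds differ by a logarithm. A single classifier with no tuning parameter attains this rate, with no logarithmic loss. The rate has a phase transition. On one side the source acts through an effective sample size. On the other, the two samples together can be polynomially better than either alone. We also give exact rates under the original density assumption and treat multiple sources.

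## 1. Introduction

Labels from the population of interest are often scarce, while labels from a related population are plentiful. The related population may have a different noise level, and its covariates may fall in different places. Transfer learning asks how much such data are worth, and how to use them when the relation between the populations is unknown.

Suppose we observe $n_P$ labeled points from a source distribution $P$ and $n_Q$ from a target distribution $Q$, with covariates in $[0,1]^d$. In the posterior drift model of Cai and Wei (2021), the two distributions share a Bayes classifier, and the source signal is at least a constant times the $\gamma$th power of the target signal. With target smoothness $\beta$ and margin exponent $\alpha$, they proved that the minimax excess risk is of order

$$\Big(n_P^{\frac{2\beta+d}{2\gamma\beta+d}}+n_Q\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}}.\tag{1}$$

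Their theory has three limitations. It needs $\beta\le1$, it needs a common support and the strong density assumption, and adaptation costs a logarithm.

One line of later work keeps the strong density assumption and adds a smooth source (Liu, Li and Shang, 2020), an unreliable source (Fan, Gao and Klusowski, 2025), or privacy constraints (Auddy, Cai and Chakraborty, 2024). A second line allows other designs but keeps $\beta\le1$. Kpotufe and Martinet (2021) treat pure covariate shift, and Reeve, Cannings and Samworth (2021) treat transfer functions of at least linear growth, up to logarithms. A third line allows general distributions but concerns classes of finite VC dimension (Hanneke and Kpotufe, 2019).

We address the three limitations together. The design enters through two numbers. The *boundary dimension* $d_0\le d$ measures the size of the set where the target signal is weak, and $d_0=d$ imposes nothing. The *overlap exponent* $\tau\ge1$ compares the designs, and $\tau=1$ means a bounded likelihood ratio. Outside one critical case, the minimax excess risk is of order

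$$\mathcal R=\int_0^1\min\Big\{t^\alpha,\ \big(n_Pt^{2\gamma+d_0/\beta}\big)^{-1/\tau},\ \big(n_Qt^{2+d_0/\beta}\big)^{-1}\Big\}\,dt\tag{2}$$

for every $\beta>0$. One classifier attains (2) for all values of $(\alpha,\beta,\gamma,d_0,\tau)$. Taking $\tau=1$ and $d_0=d-\alpha\beta>0$ recovers (1) whenever the source-only rate in (1) is slower than $1/n_P$, and in particular for all $\gamma\ge1/2$.

The difficulty is that the source regression function need not be smooth, and it may be large exactly where the target signal is negligible. Local polynomial fits to the source labels therefore fail to exploit $\beta>1$. Moreover, the better sample changes from point to point with the unknown likelihood ratio. Our main tool is an oracle inequality that controls the errors of one classifier under all designs and at all signal levels at once.

Section 2 sets up the model and Section 3 states the rates. Section 4 constructs the classifier, and Section 5 treats several sources. Section 6 discusses what remains open. All proofs are in Section 7.

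## 2. Problem Formulation

### 2.1 Notation and definitions

Labels take values in $\{-1,1\}$. The two samples are i.i.d. and independent of each other, and $n=n_P+n_Q\ge1$. Either sample may be empty, and a negative power of zero is $+\infty$. The covariate marginals are $P_X$ and $Q_X$. Put

$$g_P(x)=\mathbb E_P(Y\mid X=x),\qquad g_Q(x)=\mathbb E_Q(Y\mid X=x),\qquad f^*=\operatorname{sign}g_Q,$$

with $\operatorname{sign}0=1$. The excess risk of a classifier $f$ is

$$\mathcal E_Q(f)=\int|g_Q|\,\mathbb 1\{f\ne f^*\}\,dQ_X.$$

Let $\mathcal D_k$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-k}$, and let $N_k(A)$ count those that meet $A$. A cube $B$ has lowest corner $x_B$ and concentric triple $3B$. We write $t_k=2^{-k\beta}$, and $\lambda$ for Lebesgue measure. Constants $C,c$ may depend on the model parameters, but not on the sample sizes.

### 2.2 Posterior drift under general designs

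The definitions below refer to one fixed version $g_Q:[0,1]^d\to[-1,1]$.

**Definition 1 (Relative Signal Exponent).** For some $\gamma,C_\gamma>0$, we have $f^*(x)g_P(x)\ge C_\gamma|g_Q(x)|^\gamma$ for $P_X$-almost every $x$ with $g_Q(x)\neq0$.

**Definition 2 (Smoothness).** Let $\beta,C_\beta>0$ and $\ell=\lceil\beta\rceil-1$. The function $g_Q$ extends to a $C^\ell$ function on $\mathbb R^d$ with $|\partial^\nu g_Q(x)-\partial^\nu g_Q(y)|\le C_\beta\|x-y\|^{\beta-\ell}$ for all $|\nu|=\ell$.

**Definition 3 (Margin Assumption).** For some $\alpha\ge0$ and $C_\alpha>0$, we have $Q_X(0<|g_Q|\le t)\le C_\alpha t^\alpha$ for all $t>0$.

The next two conditions replace the strong density assumption.

**Definition 4 (Boundary Dimension).** For some $0<d_0\le d$ and $C_0\ge2$,

$$N_k\big(\{x\in\operatorname{supp}Q_X:0<|g_Q(x)|\le t_k\}\big)\le C_02^{kd_0}\quad\text{for all }k\ge0.$$

**Definition 5 (Overlap Exponent).** For some $\tau,C_\tau\ge1$, we have $Q_X(A)\le C_\tau P_X(A)^{1/\tau}$ for all Borel sets $A$.

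Let $\Pi=\Pi(\alpha,\beta,\gamma,d_0,\tau)$ be the set of pairs $(P,Q)$ satisfying Definitions 1–5 with given constants.

**Remark 1.** Definition 4 always holds with $d_0=d$. It holds with a smaller $d_0$ when, for example, the target lies on a compact $d_0$-dimensional manifold. It is akin to the box-counting condition of Scott and Nowak (2006) and the zooming dimension of Kleinberg, Slivkins and Upfal (2008).

Definition 5 is the marginal transfer exponent of Hanneke and Kpotufe (2019), taken over all classifiers. For $\tau>1$ it holds whenever $dQ_X/dP_X\in L^{\tau/(\tau-1)}(P_X)$. Thus a finite $\chi^2$ divergence gives $\tau=2$.

For comparison, let $\Pi_{\rm SD}(\alpha,\beta,\gamma)$ be the class of Cai and Wei, with any $\beta>0$ allowed. It is given by Definitions 1 and 2 and two further conditions:

- The margin assumption counts ties: $Q_X(|g_Q|\le t)\le C_\alpha t^\alpha$.
- $P_X$ and $Q_X$ have a common support $\Omega$ and densities between $\mu_->0$ and $\mu_+$ on it. Also, $\Omega$ fills at least a fraction $c_\mu$ of each ball of radius at most $r_\mu$ centered in $\Omega$.

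## 3. Minimax Rate of Convergence

Write $a=2\gamma+d_0/\beta$ and $b=2+d_0/\beta$.

**Theorem 3.1 (Upper Bound).** *The classifier $\hat f_a$ of Section 4 uses no model parameter. For every class $\Pi$ there is a constant $C$ such that, for all $n_P$ and $n_Q$,*

$$\sup_{(P,Q)\in\Pi}\mathbb E\,\mathcal E_Q(\hat f_a)\le C\mathcal R.$$

**Theorem 3.2 (Lower Bound).** *If $d_0<d$ or $a\ne\tau$, then*

$$\inf_{\hat f}\sup_{(P,Q)\in\Pi}\mathbb E\,\mathcal E_Q(\hat f)\ge c\mathcal R.$$

*If $d_0=d$ and $a=\tau$, the same holds with $\mathcal R/\log(2+n)$ in place of $\mathcal R$.*

When $a\ne\tau$, the integral (2) has the order of the maximum of $t$ times its integrand (see Section 7.3). This gives three regimes.

- **Effective sample size.** If $a>\tau$, then
$$\mathcal R\asymp\Big(n_P^{\frac{b+\alpha}{a+\alpha\tau}}+n_Q\Big)^{-\frac{1+\alpha}{b+\alpha}}.\tag{3}$$
For $\tau=1$ and $d_0=d-\alpha\beta$, this is (1). For $n_P=0$ and $d_0=d$, it is the rate of Audibert and Tsybakov (2007) without a lower bound on the density.

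- **Interaction of the samples.** If $a<\tau$, then
$$\mathcal R\asymp\min\Big\{n_P^{-1/\tau},\ \ n_Q^{-\frac{1+\alpha}{b+\alpha}},\ \ n_P^{-\frac{b-1}{\tau b-a}}\,n_Q^{-\frac{\tau-a}{\tau b-a}}\Big\}.$$
The first two terms are the one-sample rates, and the third can beat both. Take $d=d_0=\tau=1$, $\beta=4$, $\gamma=1/8$, $\alpha=0$ and $n_Q=n_P^2$. The three terms are then $n_P^{-1}$, $n_P^{-8/9}$ and $n_P^{-9/7}$. The source resolves the weak signals and the target resolves the strong ones. Related gains in other models appear in Hanneke and Kpotufe (2024) and Zhou and Yang (2025).

- **The transition.** If $a=\tau$ and $n_Q=0$, then $\mathcal R\asymp n_P^{-1/\tau}\log(1+n_P)$. For $d_0<d$ this logarithm is unavoidable, even with known parameters.

The general theorem also sharpens the theory on the original class.

**Theorem 3.3 (Strong Density).** *Consider either of the following cases:*

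*(I) $\beta\le1$ or $\alpha\beta<1$, with $\kappa=\alpha\beta$;*

*(II) $\beta>1$ and $\alpha\ge1$, with $\kappa=\alpha$.*

*Suppose that $\kappa<d$ and $2\gamma\beta+d-\kappa>\beta$. Then*

$$\inf_{\hat f}\sup_{(P,Q)\in\Pi_{\rm SD}}\mathbb E\,\mathcal E_Q(\hat f)\asymp\min\Big\{n_P^{-\frac{\beta(1+\alpha)}{(2\gamma+\alpha)\beta+d-\kappa}},\ n_Q^{-\frac{\beta(1+\alpha)}{2\beta+d}}\Big\}.\tag{4}$$

*For the lower bound we assume that $\mu_-<1$, $\mu_+>2$, $r_\mu\le1$, $c_\mu$ is small enough and $C_\alpha$ is large enough. The classifier $\hat f_a$ attains (4) in case (I), and in case (II) whenever the first term is the smaller.*

In case (I), the rate (4) is (1). So in this range the logarithm in the adaptive bound of Cai and Wei is unnecessary, and their formula extends to all $\beta$ with $\alpha\beta<1$. In case (II) their formula fails: the source is worth polynomially less than (1) suggests.

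## 4. Data-driven Adaptive Classifier

Index the samples by $i=0,\dots,m$. For now $m=1$, $P_0=Q$ and $P_1=P$. Sample $i$ has size $n_i$, marginal $P_{i,X}$ and regression function $g_i$.

The classifier aggregates partial classifiers, each of which claims a signal strength for every sample. A *certificate* $\xi$ consists of:

- nonnegative integers $\ell,K,u_0,\dots,u_K,w,w_0,\dots,w_m$;
- a tree $\mathcal T\subset\mathcal D_0\cup\dots\cup\mathcal D_K$, which contains the unit cube and the parent of each of its other members;
- integers $z_{B,\nu}$ for $B\in\mathcal T$ and multi-indices $|\nu|\le\ell$.

It defines the piecewise polynomial

$$F_\xi(x)=\sum_{j=0}^K2^{-u_j}\sum_{B\in\mathcal T\cap\mathcal D_j}\mathbb 1_B(x)\sum_{|\nu|\le\ell}z_{B,\nu}\big(2^j(x-x_B)\big)^\nu.$$

Set $\phi_\xi(x)=\operatorname{sign}F_\xi(x)$ if $x$ lies in a cube of $\mathcal T\cap\mathcal D_K$ and $|F_\xi(x)|>2^{-w}$. Otherwise set $\phi_\xi(x)=0$. The claimed strengths are $s_{\xi,i}=2^{-w_i}$. We call $\xi$ *valid* if, for every $i$,

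$$\phi_\xi g_i\ge s_{\xi,i}\qquad P_{i,X}\text{-almost everywhere on }\{\phi_\xi\ne0\}.$$

Encode $\xi$ as a list of integers. Start with the integers in the first item. Then, for each cube of $\mathcal T$ in breadth-first order, list its coefficients and $2^d$ indicators showing which of its children belong to $\mathcal T$. The list determines $\xi$. Let $|\xi|$ be the sum of $1+|z|$ over its entries $z$. Since $\sum_{z\in\mathbb Z}e^{-2(1+|z|)}<1/2$, we have $\sum_\xi e^{-2|\xi|}\le1$.

For a soft label $\psi\in[-1,1]$ and a vector $v\in[-1,1]^{m+1}$, define

$$\omega_\xi(x,\psi)=|\phi_\xi(x)|\,\frac{1-\phi_\xi(x)\psi}2,\qquad\zeta_{\xi,i}=\max\{-\phi_\xi(x)v_i,0\}.$$

When sample $i$ produces the label $y$ at $x$, the certificate earns

$$r_\xi(x,\psi,v;i,y)=\omega_\xi(x,\psi)\,(s_{\xi,i}+\zeta_{\xi,i})\Big(\phi_\xi(x)y+\frac{\zeta_{\xi,i}-s_{\xi,i}}2\Big).\tag{5}$$

Note that $|r_\xi|\le3$. A valid certificate gains on average wherever $\psi$ disagrees with it. Nevertheless, the total gain can always be kept nonpositive.

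**Lemma 4.1.** *Given $x$ and finitely many certificates with weights $W_\xi\ge0$, there is a pair $(\psi,v)$ such that*

$$\sum_\xi W_\xi\,r_\xi(x,\psi,v;i,y)\le0\quad\text{for all }i\text{ and }y=\pm1.$$

**Algorithm 1.** Give each certificate with $|\xi|\le n$ the weight $W_\xi=e^{-2|\xi|}$. For $j=1,\dots,n$:

*Step 1.* For each $x$, let $(\psi_j(x),v_j(x))$ be a pair given by Lemma 4.1 for the current weights.

*Step 2.* Independently of everything else, select sample $i$ with probability $n_i/(2n)$. With probability $1/2$, select none.

*Step 3.* If the selected sample $i$ has an unused observation, take the first one, $(X,Y)$. Multiply each $W_\xi$ by $1+r_\xi(X,\psi_j(X),v_j(X);i,Y)/9$.

*Output* $\hat f_a=\operatorname{sign}\bar\psi$, where $\bar\psi=\mathbb E[n^{-1}\sum_j\psi_j\mid\text{data}]$.

Step 1 depends on $x$ only through $(\phi_\xi(x))_\xi$. This vector and the weights take finitely many possible values. We fix one solution for each value, so $\hat f_a$ is measurable.

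**Theorem 4.1 (Oracle Inequality).** *For arbitrary distributions $P_0,\dots,P_m$ and every valid certificate $\xi$,*

$$\sum_{i=0}^mn_is_{\xi,i}^2\ \mathbb E\,P_{i,X}\big(\hat f_a=-\phi_\xi\big)\le300\,|\xi|.$$

Nothing is assumed about the marginals, or about the labels where $\phi_\xi=0$.

**Remark 2.** Several ingredients are borrowed. Experts that may abstain go back to Blum (1997) and Freund et al. (1997), and the weight update is that of Cesa-Bianchi, Mansour and Stoltz (2007). Step 1 follows the principle of defensive forecasting (Vovk, Takemura and Shafer, 2005; Chernov and Vovk, 2009). For one distribution, bounds of this type are known in multi-group learning (Tosh and Hsu, 2022; Sun et al., 2026; Okoroafor, 2026).

What we add is the payoff (5). It gives each sample its own strength while keeping a single classifier. The signed sum of squares in the proof of Lemma 4.1 is modeled on the statistic in Algorithm 2 of Cai and Wei.

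## 5. Multiple Source Distributions

Fix $m$ and take independent samples from $P_0=Q,P_1,\dots,P_m$, with $n=\sum_in_i\ge1$. Let $\Pi_m$ be the class of tuples with $(P_i,Q)\in\Pi(\alpha,\beta,\gamma_i,d_0,\tau_i)$ for each $i\ge1$, using a common version of $g_Q$. Put $\gamma_0=\tau_0=1$ and

$$a_i=2\gamma_i+\frac{d_0}\beta,\qquad\Lambda(t)=\min\Big\{t^\alpha,\ \min_{0\le i\le m}(n_it^{a_i})^{-1/\tau_i}\Big\},\qquad\mathcal R_m=\int_0^1\Lambda(t)\,dt.$$

**Theorem 5.1.** *Algorithm 1 satisfies $\sup_{\Pi_m}\mathbb E\,\mathcal E_Q(\hat f_a)\le C\mathcal R_m$. The minimax risk over $\Pi_m$ is at least $c\mathcal R_m$ if $d_0<d$, or if $a_i\ne\tau_i$ for all $i$. In the remaining case it is at least $c\mathcal R_m/\log(2+n)$.*

Theorems 3.1 and 3.2 are the case $m=1$.

## 6. Discussion

Formula (2) has a simple reading. At each signal level $t$, the misclassified target mass is limited by the margin assumption or by the sample that is most informative at that level. An effective sample size describes the rate when one sample alone already attains it.

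Three questions remain. First, our bounds differ by a logarithm when $d_0=d$ and $a=\tau$. Second, Theorem 3.3 does not cover $\kappa\ge d$, the range $1/\beta\le\alpha<1$, or the range $2\gamma\beta+d-\kappa\le\beta$. In the last of these, a lower bound on the density can give rates faster than those possible over $\Pi$, as (1) shows. Third, Algorithm 1 takes exponential time, and we do not know an efficient classifier with the same guarantee.

## 7. Proofs

Throughout, $g=g_Q$.

### 7.1 Proofs of Lemma 4.1 and Theorem 4.1

*Proof of Lemma 4.1.* The payoff is affine in $y$, so we may write $\sum_\xi W_\xi r_\xi=A_iy+A_i'$, with $A_i,A_i'$ continuous in $(\psi,v)$. Let $\Delta$ be the probability simplex on $\{0,\dots,m\}$, and put $V=\sum_i\rho_iv_i|v_i|$ for $\rho\in\Delta$. Let $\operatorname{Sgn}(u)$ be $\{\operatorname{sign}u\}$ for $u\ne0$ and $[-1,1]$ for $u=0$. Consider the correspondence

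$$(\psi,v,\rho)\mapsto\operatorname{Sgn}(V)\times\prod_i\operatorname{Sgn}(A_i)\times\operatorname*{argmax}_{\rho'\in\Delta}\sum_i\rho_i'(|A_i|+A_i')$$

on $[-1,1]^{m+2}\times\Delta$. It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, and at that point

$$\max_{i,y}(A_iy+A_i')=\sum_i\rho_i(A_iv_i+A_i')=\sum_\xi W_\xi\sum_i\rho_i\,r_\xi(x,\psi,v;i,v_i).\tag{6}$$

For $s\ge0$, $u\in\mathbb R$ and $\zeta=\max\{-u,0\}$, we have

$$(s+\zeta)\Big(u+\frac{\zeta-s}2\Big)\le\frac{u|u|}2.$$

Indeed, the left side is $su-s^2/2$ if $u\ge0$, and $-(s+|u|)^2/2$ if $u<0$. Taking $u=\phi_\xi(x)v_i$ bounds (6) by

$$\frac12\sum_\xi W_\xi\,\omega_\xi(x,\psi)\,\phi_\xi(x)V.$$

If $\phi_\xi(x)V>0$, then $\psi=\operatorname{sign}V=\phi_\xi(x)$, so $\omega_\xi(x,\psi)=0$. Hence no term is positive. ∎

*Proof of Theorem 4.1.* The left side is at most $n$, so we may assume $|\xi|\le n$. We drop the subscript $\xi$. Let $r_j$ be the payoff in round $j$, with $r_j=0$ if no observation is used. All weights stay positive, and by Lemma 4.1 their sum never exceeds one. Therefore

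$$\sum_{j=1}^n\log(1+r_j/9)\le2|\xi|.\tag{7}$$

Given the past, an unused observation from sample $i$ has law $P_i$. Condition also on its being used in round $j$, and on its covariate $x$. Write $\omega=\omega(x,\psi_j(x))\in[0,1]$. Validity and (5) give

$$\mathbb Er_j\ge\tfrac12\omega(s_i+\zeta_i)^2,\qquad r_j^2\le\tfrac94\omega(s_i+\zeta_i)^2.$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/3$, the conditional mean of $\log(1+r_j/9)$ is at least $\omega s_i^2/36$.

Let $U_{ij}$ be the event that sample $i$ has an unused observation at the start of round $j$. Taking expectations in (7),

$$\frac1{72n}\sum_{j=1}^n\sum_in_is_i^2\,\mathbb E\Big[\mathbb 1_{U_{ij}}\int\omega(x,\psi_j(x))\,dP_{i,X}\Big]\le2|\xi|.$$

For $n_i\ge1$, Chebyshev's inequality gives

$$\mathbb P(U_{ij}^c)\le\mathbb P\{\mathrm{Bin}(n,n_i/(2n))\ge n_i\}\le2/n_i.$$

The function $\omega$ is affine in $\psi$, and $|\xi|\ge m+1$. It follows that

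$$\sum_in_is_i^2\,\mathbb E\int\omega(x,\bar\psi(x))\,dP_{i,X}\le144|\xi|+2(m+1)\le146|\xi|.$$

Finally, $\omega(x,\bar\psi(x))\ge1/2$ wherever $\hat f_a(x)=-\phi(x)$. ∎

### 7.2 Proof of the upper bounds in Theorems 3.1 and 5.1

For $B\in\mathcal D_j$, let $p_B$ be the Taylor polynomial of $g$ of degree $\ell=\lceil\beta\rceil-1$ at $x_B$. Then

$$|g-p_B|\le Ct_j\quad\text{on }3B.\tag{8}$$

Define $G_k=\{x\in\operatorname{supp}Q_X:t_{k+1}<|g(x)|\le t_k\}$ for $k\ge0$. The next lemma is a tree version of the entropy bound of Kolmogorov and Tikhomirov (1959), in the spirit of Cohen et al. (2001).

**Lemma 7.1 (Short Certificates).** *If $G_k\ne\emptyset$, there is a valid certificate $\xi$ with $\phi_\xi=f^*$ on $G_k$, with $s_{\xi,i}\ge ct_k^{\gamma_i}$ for all $i$, and with $|\xi|\le C2^{kd_0}$.*

*Proof.* Take $u_j=\lceil j\beta\rceil$. We define polynomials $F_B$ from the root downward. Let $B\in\mathcal D_j$ have parent $B'$, with $F_{B'}=0$ when $B$ is the root. Expand $2^{u_j}(p_B-F_{B'})$ in the monomials $(2^j(x-x_B))^\nu$, and round the coefficients to the nearest integers $z_{B,\nu}$. Set

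$$F_B=F_{B'}+2^{-u_j}\sum_{|\nu|\le\ell}z_{B,\nu}\big(2^j(x-x_B)\big)^\nu.$$

The rounding gives $|F_B-p_B|\le Ct_j$ on $B$. By (8), $|F_B-g|\le C_1t_j$ on $B$, with $C_1$ independent of $j$. The same bound for the parent shows that $|p_B-F_{B'}|\le Ct_j$ on $B$; at the root this follows from $|g|\le1$. All norms on polynomials of degree at most $\ell$ are equivalent, so $|z_{B,\nu}|\le C$.

Fix an integer $J\ge0$ with $C_1t_J\le t_1/8$. Put $K=k+J$, and let $\mathcal T$ consist of the cubes of generations $0,\dots,K$ that meet $G_k$. For $j\le k$, Definition 4 gives $N_j(G_k)\le C_02^{jd_0}$. Each of the last $J$ generations has at most $2^{Jd}N_k(G_k)$ cubes. As $d_0>0$, the tree has at most $C2^{kd_0}$ cubes.

Choose $2^{-w}\in(t_{k+1}/4,\,t_{k+1}/2]$. On the cubes of $\mathcal T\cap\mathcal D_K$ we have $|F_\xi-g|\le t_{k+1}/8$. Hence $\phi_\xi=f^*$ on $G_k$, and $\phi_\xi g\ge t_{k+1}/8$ wherever $\phi_\xi\ne0$. By Definition 1, the certificate is valid for suitable dyadic strengths $s_{\xi,i}\asymp t_k^{\gamma_i}$. Its length is at most $C(2^{kd_0}+(k+1)^2)\le C2^{kd_0}$. ∎

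Let $E_k=G_k\cap\{\hat f_a\ne f^*\}$. Theorem 4.1 and Lemma 7.1 give $\mathbb EP_{i,X}(E_k)\le C/(n_it_k^{a_i})$ for every $i$. By Definition 5 and Jensen's inequality,

$$\mathbb EQ_X(E_k)\le C(n_it_k^{a_i})^{-1/\tau_i}.$$

Also $Q_X(E_k)\le C_\alpha t_k^\alpha$. Therefore

$$\mathbb E\,\mathcal E_Q(\hat f_a)\le\sum_{k\ge0}t_k\,\mathbb EQ_X(E_k)\le C\sum_{k\ge0}t_k\Lambda(t_k)\asymp\mathcal R_m.$$

The last step holds because $\Lambda$ varies by a bounded factor on each interval $[t_{k+1},t_k]$. ∎

### 7.3 Proof of the lower bounds in Theorems 3.2 and 5.1

We use Assouad's lemma in the following form.

**Lemma 7.2.** *Consider models indexed by sign vectors $\sigma=(\sigma_B)$, all with the same $Q_X$. Suppose that $\sigma_Bg_\sigma\ge\delta_B>0$ on disjoint sets $T_B$. Suppose also that changing one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. Then the minimax risk is at least $\frac14\sum_B\delta_BQ_X(T_B)$.*

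*Proof.* By Pinsker's inequality, neighboring laws are within $1/2$ in total variation. Under the uniform prior, any classifier therefore errs at each $x\in T_B$ with probability at least $1/4$. ∎

Two label laws with means $y,y'\in[-\frac12,\frac12]$ have divergence at most $\frac43(y-y')^2$.

Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. For a cube $B$ of side $h_B$, put $\varphi_B(x)=\varphi((x-x_B)/h_B)$. If the cubes have disjoint interiors, then $\sum_B\pm h_B^\beta\varphi_B$ satisfies the Hölder inequality with a constant depending only on $d$ and $\beta$. Indeed, each term does so by scaling, and at most two terms contribute at any pair of points.

The small constants $c_1,c_2,c_3\in(0,1)$ below are chosen in this order.

*Step 1: the scales.* Fix $k_0$ with $c_22^{k_0d_0}\ge1$. Let $\mathcal K$ be the set of integers $k\ge k_0$ that maximize $t_k\Lambda(t_k)$.

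As a function of real $k$, $\log(t_k\Lambda(t_k))$ is a minimum of affine functions. Their slopes are $-(1+\alpha)\beta\log2$ and $(a_i/\tau_i-1)\beta\log2$, which do not depend on the sample sizes. The function is therefore concave, and on $[k_0,\infty)$ it decreases at least at a fixed linear rate away from its set of maximizers. Dropping the terms $k<k_0$ costs only a constant factor. Hence

$$\mathcal R_m\asymp\sum_{k\in\mathcal K}t_k\Lambda(t_k).\tag{9}$$

If $a_i\ne\tau_i$ for all $i$, no slope vanishes and $|\mathcal K|\le2$. In general $|\mathcal K|\le C\log(2+n)$, because the maximum is at least $c/n$ while $t_k\Lambda(t_k)\le t_k$.

In the exceptional case of Theorem 5.1 we keep just one element of $\mathcal K$, which loses at most this logarithm in (9). So from now on, either $d_0<d$ or $|\mathcal K|\le2$.

*Step 2: the cubes.* Order each $\mathcal D_k$ so that children of earlier cubes come first. This identifies $\mathcal D_k$ with consecutive subintervals of $[0,1)$ of length $2^{-kd}$, and it preserves inclusion. Go through $k\in\mathcal K$ in increasing order. At each $k$, select the first $M_k=\lfloor c_22^{kd_0}\rfloor$ cubes of $\mathcal D_k$ not contained in a cube already selected. For all $j\ge0$,

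$$\sum_{k\in\mathcal K,\,k\le j}M_k\le Cc_22^{jd_0},\qquad\sum_{k\in\mathcal K,\,k>j}M_k2^{-kd}\le Cc_22^{j(d_0-d)},$$

where $C$ depends only on $d$ and $d_0$. For small $c_2$, the case $j=0$ shows that there is room for the selection.

The selected cubes of generation greater than $j$ fill an interval that starts at a multiple of $2^{-jd}$. Thus the centers of all selected cubes meet at most $1+2Cc_22^{jd_0}\le2\cdot2^{jd_0}$ cubes of $\mathcal D_j$.

*Step 3: the distributions.* Summing over the selected cubes, set

$$g_\sigma=c_1\sum_B\sigma_Bh_B^\beta\varphi_B,\qquad g_{i,\sigma}=C_\gamma\operatorname{sign}(g_\sigma)|g_\sigma|^{\gamma_i}\quad(i\ge1).$$

For small $c_1$, these functions are bounded by $1/2$ and satisfy Definitions 1 and 2.

Let $q_k=c_3\Lambda(t_k)$ and $H=(1-2^{-\beta})^{-1}$. On $\mathcal K$, $q_k$ is proportional to $2^{k\beta}$, so

$$\sum_{j\in\mathcal K,\,j\le k}q_j\le Hq_k\qquad(k\in\mathcal K).\tag{10}$$

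At each center of generation $k$, place $Q_X$-mass $q_k/M_k$ and $P_{i,X}$-mass $\tau_i(Hq_k)^{\tau_i-1}q_k/M_k$. For small $c_3$, the target masses sum to at most one, and each source mass is at most the corresponding target mass. Put all remaining mass at the origin, where $g_\sigma=0$.

Definition 4 holds by Step 2. For Definition 3, let $k=\max\mathcal K$. If $t<c_1t_k$, the mass of $\{0<|g_\sigma|\le t\}$ is zero. Otherwise it is at most $Hq_k\le Hc_3(t/c_1)^\alpha\le C_\alpha t^\alpha$.

For Definition 5, first let $A$ be a set of centers. List them by increasing generation, and let $0=y_0<y_1<\cdots$ be their cumulative target masses. By convexity and (10),

$$Q_X(A)^{\tau_i}\le\sum_{l\ge1}\tau_iy_l^{\tau_i-1}(y_l-y_{l-1})\le P_{i,X}(A).$$

If $A$ contains the origin, then $P_{i,X}(A^c)\le Q_X(A^c)$, so $P_{i,X}(A)\ge Q_X(A)\ge Q_X(A)^{\tau_i}$. Hence all the models lie in $\Pi_m$.

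*Step 4: conclusion.* Changing the sign of one cube of generation $k$ gives divergence at most

$$C\sum_{i=0}^mn_i\frac{q_k^{\tau_i}}{M_k}t_k^{2\gamma_i}\le Cc_3\sum_{i=0}^mn_it_k^{a_i}\Lambda(t_k)^{\tau_i}\le C(m+1)c_3\le\frac12.$$

Apply Lemma 7.2 with $T_B$ the center of $B$. The minimax risk is at least $\frac14c_1c_3\sum_{k\in\mathcal K}t_k\Lambda(t_k)$, and (9) completes the proof. ∎

### 7.4 Proof of Theorem 3.3

**Lemma 7.3 (Boundary Dimension).** *In cases (I) and (II) with $\kappa<d$, we have $\Pi_{\rm SD}(\alpha,\beta,\gamma)\subset\Pi(\alpha,\beta,\gamma,d-\kappa,1)$ for suitable $C_0$ and $C_\tau$.*

*Proof.* The density bounds give Definition 5 with $\tau=1$. Let $Z_k=\{x\in\Omega:|g(x)|\le t_k\}$. We must show that $N_k(Z_k)\le C2^{k(d-\kappa)}$.

If $B\in\mathcal D_k$ meets $\Omega$, then $Q_X(3B)\ge c2^{-kd}$. The cubes $3B$ have bounded overlap, so the margin assumption gives

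$$\#\{B\in\mathcal D_k:\ B\cap\Omega\ne\emptyset,\ \sup\nolimits_{3B}|g|\le\theta\}\le C2^{kd}\theta^\alpha.\tag{11}$$

For $\beta\le1$, apply (11) with $\theta=Ct_k$.

For $\beta>1$, the Taylor polynomial at the root has bounded coefficients, so $g$ has a bounded gradient on $[-1,2]^d$. Applying (11) with $\theta=C2^{-k}$ settles case (II).

It remains to treat $\beta>1$ with $\alpha\beta<1$. We use a theorem of Wongkew (1993): for a nonzero polynomial of degree at most $\ell$, the points of $[0,1]^d$ within distance $r$ of its real zero set have volume at most $C_{d,\ell}\,r$. Hence the zero set meets the closures of at most $C_22^{J(d-1)}$ cubes of $\mathcal D_J$, with $C_2$ independent of $J$. Choose $J$ so that $C_22^{J(\alpha\beta-1)}\le1/2$.

There is an $\epsilon>0$ such that the same count holds for the set $\{|p|\le\epsilon\}$, for every $p$ of degree at most $\ell$ with $\sup_{[0,1]^d}|p|=1$. Otherwise, a convergent subsequence of counterexamples, with $\epsilon\to0$ and a common family of cubes, would contradict the bound for zero sets.

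Now let $B\in\mathcal D_k$ meet $Z_k$. By (8), $|p_B|\le C_3t_k$ on $B\cap Z_k$. There are two possibilities.

- If $\sup_B|p_B|\ge C_3t_k/\epsilon$, then by rescaling, at most $C_22^{J(d-1)}$ cubes of $\mathcal D_{k+J}$ inside $B$ meet $Z_k$.
- Otherwise, (8) and equivalence of norms give $\sup_{3B}|g|\le Ct_k$. By (11), there are at most $C2^{k(d-\alpha\beta)}$ such cubes $B$.

Since $Z_{k+J}\subset Z_k$, we obtain

$$N_{k+J}(Z_{k+J})\le C_22^{J(d-1)}N_k(Z_k)+C2^{k(d-\alpha\beta)}.$$

Thus $y_k=2^{-k(d-\alpha\beta)}N_k(Z_k)$ satisfies $y_{k+J}\le y_k/2+C$, and so it is bounded. ∎

*Upper bound.* With $d_0=d-\kappa$, the hypotheses say that $d_0>0$ and $a>1$. Theorem 3.1 and (3) give (4) in case (I), and its first term in case (II). The second term comes from Theorem 3.3 of Audibert and Tsybakov (2007). It states that, under the Hölder, margin and strong density assumptions, a local polynomial plug-in rule has expected excess risk at most $Cn_Q^{-\beta(1+\alpha)/(2\beta+d)}$.

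*Lower bound.* Write the right side of (4) as $\delta^{1+\alpha}$. Put $h=c_4\delta^{1/\beta}$ and $t=h^\beta$, with $c_4$ small. In each case we construct cubes $B$ of side $h$, boxes $T_B\subset\{\varphi_B=1\}$, and a set $\Omega_0$. Both marginals are uniform on $\Omega=\Omega_0\cup\bigcup_BT_B$, which will have volume at least $1/2$.

*Case (I).* Let $N=\lceil h^{\alpha\beta/d-1}/8\rceil$ and $L=Nh$, so that $L^d\asymp t^\alpha$. Let $B$ range over the $N^d$ grid cubes of $[0,L]^d$, and let $T_B$ be the concentric closed cube of side $h/2$. Put

$$\Omega_0=[0,1]^d\setminus[0,L+h)^d,\qquad g_\sigma(x)=c_1\Big(\sum_{j=1}^d(x_j-L)_+^\beta+t\sum_B\sigma_B\varphi_B(x)\Big).$$

The set $\Omega$ is a union of cubes of side $h/2$, and it comes within $Ch$ of every point of $[0,1]^d$. It is therefore regular, with constants free of $h$.

On $\Omega$ we have $|g_\sigma|\ge c_1t$. For $t\le u\le1$, the set $\Omega\cap\{|g_\sigma|\le c_1u\}$ lies in $[0,L+u^{1/\beta}]^d$. Its volume is at most $C(t^\alpha+u^{d/\beta})\le Cu^\alpha$, which proves the margin assumption.

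*Case (II).* Here $d\ge2$. Write $x=(x_1,x')$ and $y=x_1-h/4$. Let

$$N=\big\lceil h^{(\alpha-d)/(d-1)}/8\big\rceil,\qquad\rho=\big(t^{\alpha-1}h^{d-\alpha}\big)^{1/(d-1)}\in[t,h].$$

Take $B=[0,h]\times B'$, where $B'$ ranges over the $N^{d-1}$ grid cubes of $[0,Nh]^{d-1}$. Let $S_B$ be the closed cube of side $\rho/2$ concentric with $B'$, and let $S=\bigcup_BS_B$. Put

$$T_B=\{0\le y\le t,\ x'\in S_B\},\qquad g_\sigma(x)=c_1\Big(y+2t\sum_B\sigma_B\varphi_B(x)\Big),$$

$$\Omega_0=\big\{x\in[0,1]^d:\ y\ge4t+\min(\operatorname{dist}(x',S),\tfrac14)\big\}.$$

Since $\beta>1$, we have $t\le h/2$ for small $c_4$, so $\varphi_B=1$ on $T_B$.

The set $\Omega_0$ contains the half cube $\{x_1\ge\frac12\}$. With each of its points $x$, it also contains the cone $\{z\in[0,1]^d:z_1-x_1\ge\|z'-x'\|\}$. Each $T_B$ has sides at least $t/2$, and its points lie within $4t$ of $\Omega_0$. So $\Omega$ is regular, with constants free of $h$.

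We have $|g_\sigma|\ge c_1t$ on $\Omega$, and $g_\sigma\ge c_1y/2$ on $\Omega_0$. For $t\le u<1/8$, the set $\Omega\cap\{|g_\sigma|\le c_1u\}$ therefore lies in $\{0\le y\le2u,\ \operatorname{dist}(x',S)\le2u\}$. Its volume is at most

$$Cu\min\big\{N^{d-1}(\rho+u)^{d-1},\ (Nh+u)^{d-1}\big\}\le Cu\min\big\{t^{\alpha-1}+h^{\alpha-d}u^{d-1},\ h^{\alpha-1}+u^{d-1}\big\}.$$

This is at most $Cu^\alpha$, by the first entry when $u\le h$ and by the second when $u>h$. The margin assumption follows.

*Conclusion in both cases.* We have

$$c_1t\le\sigma_Bg_\sigma\le3c_1t\ \text{ on }T_B,\qquad\lambda(T_B)\asymp t^\alpha h^{d-\kappa},\qquad\sum_B\lambda(T_B)\asymp t^\alpha.$$

Also $g_\sigma>0$ on $\Omega_0$. Set $g_P=\sigma_BC_\gamma(3c_1t)^\gamma$ on $T_B$ and $g_P=1/2$ on $\Omega_0$. For small $c_1$, Definitions 1 and 2 hold and both regression functions are bounded by $1/2$.

Changing $\sigma_B$ alters the source only on $T_B$ and the target only on $B$. The resulting divergence is at most

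$$C\big(n_Pt^{2\gamma+\alpha}h^{d-\kappa}+n_Qt^2h^d\big).$$

By the definition of $\delta$, this is at most $1/2$ for small $c_4$. Lemma 7.2 gives the lower bound $ct^{1+\alpha}\asymp\delta^{1+\alpha}$. ∎
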